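\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathcal P}
\newcommand{\St}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\ESC}{\mathit{ESC}}
\newcommand{\GAIN}{\mathit{GAIN}}
\newcommand{\JUMP}{\mathit{JUMP}}

\begin{document}

\title{Polynomial Step Bounds for a Class of Algorithms for Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stromberg's algorithms approach the point of a polyhedron $\PP$ nearest to $p$ by escapes. An escape holds some tight constraints fixed and moves toward the resulting projection of $p$ as far as $\PP$ allows. He proved that the number of escapes is finite. We show that if slack constraints may also be held fixed, then $O(mn\log n)$ escapes lead from any starting point exactly to the nearest point, for any $m$ real inequalities in $\R^n$. The linear dependence on $m$ is optimal. These escapes are computed from the nearest point. For integer constraint matrices we also give rules that do not use that point, and whose number of escapes is polynomial in the size of the matrix alone. With tight constraints only, quasi-polynomially many escapes suffice.
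\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} 90C20, 52B05, 65K05

\section{Introduction}

Throughout, $\PP=\{x\in\R^n\mid Ax\le b\}$ is a nonempty polyhedron, $a_1,\dots,a_m$ are the rows of $A$, and $m,n\ge2$. The system may be redundant or degenerate, and $\PP$ need not be bounded or full-dimensional. We fix $p\in\R^n$, let $\nu$ be the point of $\PP$ nearest to $p$, and for $x\in\R^n$ put
$$f(x)=\tfrac12\|x-p\|^2,\qquad \gamma(x)=f(x)-f(\nu),\qquad s_i(x)=b_i-a_i\cdot x .$$
The set of rows tight at $x$ is $\St(x)=\{i\mid s_i(x)=0\}$. For a set $S$ of rows, $N_S$ is the subspace $\{v\mid a_i\cdot v=0\hbox{ for }i\in S\}$ and $\Pi_S$ is the orthogonal projection onto $N_S$. All of our results count steps of the following kind.

\begin{definition}\label{de:esc}
Let $e\in\PP$, let $S$ be any set of rows, and let $d=\Pi_S(p-e)$. Put
$$\ESC(S,e)=e+t_0d,\qquad t_0=\max\{t\in[0,1]\mid e+td\in\PP\}.$$
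If this point differs from $e$ it is an {\it escape} from $e$. The escape is {\it facial} if $S\subset\St(e)$. The point $e$ is {\it stationary} if $\ESC(\St(e),e)=e$.
\end{definition}

This is the procedure $\ESC$ of Stromberg \cite{st}, who applies it only to tight rows. His algorithm escapes along the smallest face containing $e$ until $e$ is stationary, and then ascends into a larger face supplied by an enumerator. His main theorem \cite[Theorem 1.4]{st} says that this terminates, with a bound given by a recursion over the faces of $\PP$. The formula for $\ESC$ makes sense whether or not the rows are tight. Our main result, Theorem \ref{th:main}, is that with this freedom $O(mn\log n)$ escapes always suffice. Theorem \ref{th:low} shows that $m/2$ can be necessary even in the plane. Theorem \ref{th:rule} keeps Stromberg's alternation of descents and ascents and gives polynomial bounds for rules that have no knowledge of $\nu$. Theorem \ref{th:quasi} gives a quasi-polynomial bound for facial escapes.

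There is a reason to go beyond facial escapes. If $\PP$ is a polytope and $p$ is far away in a generic direction, then an escape from a vertex along an edge is a simplex pivot. A polynomial bound for the codimension-$1$ ascents of \cite{st} would therefore imply the polynomial Hirsch conjecture, of which OpenAI has reported a disproof (see the account in \cite{cw}). None of our proofs uses that report.

For rational data $\nu$ can be computed in polynomial time \cite{ktk}, but much less is known for methods built from projections and ratio tests. The methods of Wolfe and of Lawson and Hanson can take exponentially many steps \cite{dhr,dm}. G\"artner \cite{ga} gives a randomized subexponential algorithm. For nonnegative least squares, Fujishige, Kitahara and V\'egh \cite{fkv} obtain bounds polynomial in the dimension and in condition measures, which can be exponential in the size of the matrix.

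The closest earlier result is that of Natura \cite{na}. He shows that two vertices of a standard form polyhedron with $r$ equations are joined by $O(r^2\log r)$ maximal steps along circuits, using knowledge of the target vertex. We take from him the idea of forcing progress by aiming beyond the target, and from \cite{dknv,na} the notion of a trapped constraint. That argument does not cover a quadratic objective. Here $\nu$ need not be a vertex, and a step can end before it meets any constraint. Indeed, exact line searches along two nonorthogonal directions in a plane generally never reach the minimizer. The new ingredients are Theorem \ref{th:key}, which replaces the decomposition of a vector into circuits, and a second measure of progress, the dimension of a subspace along which the trapped constraints are far away. The latter is in the spirit of the subspace steps of \cite{adlnv}.

We begin with two elementary facts. If $d=\Pi_S(p-e)$ then $(p-e)\cdot d=\|d\|^2$, so that
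\begin{equation}\label{eq:gain}
f(e)-f(e+td)=(t-\tfrac12t^2)\|d\|^2\ge\tfrac12t\|d\|^2\qquad(0\le t\le1),
\end{equation}
and the left side is nondecreasing in $t$ on this interval. Also
\begin{equation}\label{eq:gap}
\gamma(x)=(\nu-p)\cdot(x-\nu)+\tfrac12\|x-\nu\|^2 .
\end{equation}
The first term is nonnegative on $\PP$, so $\|x-\nu\|^2\le2\gamma(x)$ for $x\in\PP$.

We write $v\preceq u$ if $a_i\cdot v$ lies in the closed interval between $0$ and $a_i\cdot u$ for every $i$. If a set $Q$ is defined by upper or lower bounds on some of the $a_i\cdot x$, as $\PP$ is, then
\begin{equation}\label{eq:between}
e,z\in Q\ \hbox{ and }\ v\preceq z-e\qquad\hbox{imply}\qquad e+v\in Q.
\end{equation}
To {\it compute} an object will mean to obtain it with a number of arithmetic operations and comparisons that is polynomial in $m$ and $n$.

For the next three lemmas we fix points $e,z$, put $q=p-e$ and $u_0=z-e$, and assume $Au_0\ne0$. Let $C$ be the cone of those $v$ for which each $a_i\cdot v$ is a nonnegative multiple of $a_i\cdot u_0$. The first lemma is an application of the barycentric spanners of \cite{ak}.

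\begin{lemma}\label{le:c}
One can compute a vector $c$ such that $c\cdot u_0=2n$, and such that $c\cdot v\ge0$ and $v\preceq(c\cdot v)u_0$ for all $v\in C$.
\end{lemma}
\begin{proof}
Let $g_i=a_i/(a_i\cdot u_0)$ whenever the denominator is nonzero, and let $r$ be the rank of these vectors. Choose $r$ of them in turn, each as far as possible from the span of its predecessors. In the associated Gram--Schmidt basis, the $k$th coordinate of any $g_i$ is bounded in absolute value by the $k$th of these distances. So no $r$ of the $g_i$ span more than $r!$ times the volume spanned by the chosen ones.

If some $g_i$ has a coefficient of absolute value greater than $2$ in terms of the chosen vectors, an exchange more than doubles the volume. After at most $\log_2r!$ exchanges we have a basis $\{g_j\}_{j\in J}$ in which all coefficients lie in $[-2,2]$. Put $c=(2n/r)\sum_{j\in J}g_j$. Then $c\cdot u_0=2n$, and for $v\in C$ we have $0\le g_i\cdot v\le2\sum_{j\in J}g_j\cdot v\le c\cdot v$.
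\end{proof}

For $u\in C$ let $Z=Z(u)=\{i\mid a_i\cdot u=0\}$. A point that moves from $u$ within $N_Z$ stays in $C$ at least until a further row vanishes on it. Adding that row to $Z$ lowers the dimension of $N_Z$, so this can happen at most $n$ times in succession. We will work with points of the form
\begin{equation}\label{eq:form}
u=\Pi_Z(q-\theta c)\in C,\qquad Z=Z(u).
\end{equation}
This form survives the enlargement of $Z$, because $u=\Pi_Z\xi$ and $u\in N_{Z'}\subset N_Z$ imply $u=\Pi_{Z'}\xi$. It also gives
\begin{equation}\label{eq:mult}
(q-u)\cdot v=\theta\,c\cdot v\qquad\hbox{for all }v\in N_Z.
\end{equation}

\begin{lemma}\label{le:u}
One can compute $u$ and $\theta\ge0$ that satisfy (\ref{eq:form}) and
$$c\cdot u\le4n,\qquad f(e+u)+2n\theta\le f(z).$$
\end{lemma}
\begin{proof}
Start at $u=u_0$ and move toward the projection of $q$ onto the affine space $\{v\in N_Z\mid c\cdot v=2n\}$. Whenever a further row vanishes, enlarge $Z$ and aim at the new projection. The value $f(e+u)=\frac12\|q-u\|^2$ does not increase, and after at most $n+1$ moves $u$ equals the current projection. Then $q-u$ is orthogonal to $N_Z\cap c^\perp$, so (\ref{eq:form}) holds for some real $\theta$.

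Now move $\theta$ toward $0$, maintaining (\ref{eq:form}) and enlarging $Z$ as necessary. Stop when $\theta=0$ or $c\cdot u=4n$. On each of the at most $n+1$ linear pieces of this path, (\ref{eq:mult}) gives
$$\frac{d}{d\theta}\,c\cdot u=-\|\Pi_Zc\|^2,\qquad \frac{d}{d\theta}f(e+u)=-\theta\,\frac{d}{d\theta}\,c\cdot u .$$
Thus $f(e+u)$ does not increase as $|\theta|$ decreases, which proves the lemma if we stop at $\theta=0$. That is certainly the case if $\theta$ starts negative, since then $c\cdot u$ does not increase. If instead we stop at some $\theta>0$, then $c\cdot u$ has risen from $2n$ to $4n$ while the parameter was at least $\theta$. So $f(e+u)$ has fallen by at least $2n\theta$.
\end{proof}

The next lemma shows that such a $u$ is an average of escape directions lying in $C$. It is a relative, with control of signs, of the fact that a weighted least squares solution is an average of solutions of subsystems \cite{bt}.

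\begin{lemma}\label{le:split}
Let $u$ satisfy (\ref{eq:form}) with $\theta\ge0$, and let $\psi$ be an affine function. One can compute $S\supset Z(u)$ such that $d=\Pi_Sq$ lies in $C$ and $\psi(d)\ge\psi(u)$.
\end{lemma}
\begin{proof}
If $\theta=0$ or $\Pi_Zc=0$, take $S=Z$. Otherwise consider the closed interval of those $\theta'\ge0$ for which $\Pi_Z(q-\theta'c)\in C$. It contains $\theta$. It is bounded, since $c$ is nonnegative on $C$ while $c\cdot\Pi_Z(q-\theta'c)\to-\infty$. Move to an endpoint at which $\psi$ is at least $\psi(u)$. There either $\theta'=0$ or a further row vanishes, and (\ref{eq:form}) holds again. Repeating this, we finish after at most $n+1$ moves.
\end{proof}

We can now imitate an arbitrary move from $e$ to $z$ by an escape direction, in two ways. The first recovers a fixed share of the improvement. The second either does almost as well as $z$ or exhibits a point that does better than $z$.

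\begin{theorem}\label{th:key}
Let $e,z\in\R^n$ and $\Delta=f(e)-f(z)$.
\begin{enumerate}
\item[(a)] If $\Delta>0$, one can compute a set $S$ and $t\in(0,1]$ such that $d=\Pi_S(p-e)$ satisfies
$$td\preceq z-e,\qquad t\|d\|^2\ge\Delta/(8n).$$
\item[(b)] One can compute a set $S$ and a point $y$ such that $d=\Pi_S(p-e)$ satisfies
$$d\preceq8n(z-e),\qquad y-e\preceq8n(z-e),\qquad f(e+d)+3f(y)\le4f(z).$$
\end{enumerate}
\end{theorem}
\begin{proof}
If $A(z-e)=0$, let $S$ consist of all rows. Then $Ad=0$ and $f(e+d)\le f(z)$, so $t=1$ and $y=z$ will do. Otherwise take $c,u,\theta$ from Lemmas \ref{le:c} and \ref{le:u}.

For (a), apply Lemma \ref{le:split} to $\psi(v)=q\cdot v-\Delta\,c\cdot v/(8n)$. Since $q\cdot u\ge f(e)-f(e+u)\ge\Delta$ and $c\cdot u\le4n$, we have $\psi(d)\ge\psi(u)\ge\Delta/2$. Hence $\|d\|^2=q\cdot d\ge\Delta(1+c\cdot d)/(8n)$. By Lemma \ref{le:c}, $t=1/(1+c\cdot d)$ has both required properties.

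For (b), put $y=e+u$, so that $y-e\preceq4n(z-e)$. If $\theta=0$, take $S=Z(u)$ and $d=u$. If $\theta>0$, apply Lemma \ref{le:split} to $-\chi$, where
$$\chi(v)=q\cdot v-2u\cdot v+\|u\|^2+\theta\,c\cdot v .$$
By (\ref{eq:mult}), $\chi(u)=2\theta\,c\cdot u\le8n\theta$. Since $q\cdot d=\|d\|^2$, we obtain
$$\|d-u\|^2+\theta\,c\cdot d=\chi(d)\le8n\theta .$$
Both terms on the left are nonnegative. In particular $c\cdot d\le8n$, so $d\preceq8n(z-e)$. Finally $d-u\in N_{Z(u)}$, so (\ref{eq:mult}) and Lemma \ref{le:u} give
\begin{align*}
f(e+d)&=f(y)-\theta\,c\cdot(d-u)+\tfrac12\|d-u\|^2\\
&\le f(y)+8n\theta\le f(y)+4\bigl(f(z)-f(y)\bigr).\qedhere
\end{align*}
\end{proof}

We write $\GAIN(e,z)$ for the set produced in (a) and $\JUMP(e,z)$ for the pair $(S,y)$ produced in (b). From now on
$$M=16n,\qquad \ell=\lceil M\ln(20M^4)\rceil,\qquad \sigma_i=s_i(\nu).$$
Suppose $e,z\in\PP$ and $f(z)<f(e)$. The point $e+td$ of (a) lies in $\PP$ by (\ref{eq:between}), so $t_0\ge t$ in Definition \ref{de:esc}. By (\ref{eq:gain}),
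\begin{equation}\label{eq:share}
f(e)-f\bigl(\ESC(\GAIN(e,z),e)\bigr)\ge\bigl(f(e)-f(z)\bigr)/M.
\end{equation}

\begin{definition}
Row $i$ is {\it trapped} at $e\in\PP$ if $s_i(e)\le M\sigma_i$, and $T(e)$ is the set of rows trapped at $e$. For a set $T$ of rows put
\begin{align*}
Q_T&=\{x\mid 0\le s_i(x)\le M\sigma_i\hbox{ for }i\in T\},\\
B_T&=\{v\mid |a_i\cdot v|\le\sigma_i\hbox{ for }i\in T\}.
\end{align*}
\end{definition}

Tight rows are trapped, and a point $e\in\PP$ lies in $Q_T$ exactly when $T(e)\supset T$. The set $B_T$ is convex and symmetric, and
\begin{equation}\label{eq:sandwich}
\nu+B_T\subset Q_T\subset\nu+(M-1)B_T .
\end{equation}

\begin{lemma}\label{le:trap}
Let $e\in\PP$, $e\ne\nu$, and $T=T(e)$.
\begin{enumerate}
\item[(i)] If $e'=\ESC(\GAIN(e,\nu),e)$, then $\gamma(e')\le(1-1/M)\gamma(e)$ and $T(e')\supset T$.
\item[(ii)] If $d=\Pi_S(p-e)$ and $e+td\in Q_T\setminus\PP$ for some $t\in[0,1]$, then $T(\ESC(S,e))\supsetneq T$.
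\item[(iii)] If $z\in Q_T$ and $\gamma(z)\le-M\gamma(e)$, then $T(\ESC(\GAIN(e,z),e))\supsetneq T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion of (i) is (\ref{eq:share}). Write $e'=e+t_0d$, with $d$ and $t$ as in Theorem \ref{th:key}(a). Then $\frac12t_0\|d\|^2\le\gamma(e)\le\frac12Mt\|d\|^2$, so $t_0\le Mt$ and $t_0d\preceq M(\nu-e)$. Thus $s_i(e')$ lies between $s_i(e)$ and $M\sigma_i-(M-1)s_i(e)$. For $i\in T$ both numbers are at most $M\sigma_i$.

In (ii) the step ends at $e'=e+t_0d$ with $t_0<t$, and $e'\in Q_T$ by convexity. Some row $i$ has $s_i(e')=0$ and $a_i\cdot d>0$. This row is trapped at $e'$, and it is not in $T$ because $s_i(e+td)<0$.

In (iii) the point $e+td$ of Theorem \ref{th:key}(a) lies in $Q_T$ by (\ref{eq:between}). By (\ref{eq:gain}),
$$f(e)-f(e+td)\ge\bigl(\gamma(e)-\gamma(z)\bigr)/M>\gamma(e).$$
So $e+td$ is nearer to $p$ than $\nu$ is. It is therefore outside $\PP$, and (ii) applies.
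\end{proof}

The following algorithm maintains a subspace $L$ along with the point $e$. Each pass of the outer loop tries to remove, in one escape, the component of $\nu-e$ in $L$. It then either traps a new row or adds the remaining component to $L$.

\begin{algorithm}\label{al:main}
Let $e\in\PP$ be arbitrary and set $L\leftarrow N_{T(e)}$.
\end{algorithm}
\vskip -15pt
\begin{align}
&\hbox{while }e\ne\nu\ \{\notag\\
&\qquad\hbox{set }T\leftarrow T(e),\hbox{ and write }\nu-e=w+v\hbox{ with }w\in L,\ v\perp L.\notag\\
&\qquad\hbox{set }x\leftarrow e+w+v/M,\quad y'\leftarrow\nu+v/M.\notag\\
&\qquad\hbox{set }(S,y)\leftarrow\JUMP(e,x),\quad e\leftarrow\ESC(S,e).\label{eq:a1}\\
&\qquad\hbox{repeat }\ell\hbox{ times }\{\hbox{ if }e\ne\nu\hbox{ set }e\leftarrow\ESC(\GAIN(e,\nu),e).\ \}\label{eq:a2}\\
&\qquad\hbox{if }e\ne\nu,\ T(e)=T\hbox{ and }\gamma(z)\le-M\gamma(e)\hbox{ for some }z\in\{y,y'\}\ \{\notag\\
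&\qquad\qquad\hbox{set }e\leftarrow\ESC(\GAIN(e,z),e).\label{eq:a3}\\
&\qquad\}\notag\\
&\qquad\hbox{if }T(e)=T\hbox{ set }L\leftarrow L+\R v,\hbox{ else set }L\leftarrow L\cap N_{T(e)\setminus T}.\label{eq:a4}\\
&\}\notag
\end{align}

\begin{theorem}\label{th:main}
For all real $A,b,p$ and every starting point in $\PP$, Algorithm \ref{al:main} reaches $\nu$ after at most
$$(2m+1)(\ell+2)=O(mn\log n)$$
escapes. Given $\nu$, these escapes are found with a number of arithmetic operations and comparisons polynomial in $m$ and $n$.
\end{theorem}
\begin{proof}
We show that every pass which ends with $e\ne\nu$ increases $\Phi=2|T(e)|+\dim L$ and preserves the property
\begin{equation}\label{eq:inv}
\xi\in L\ \hbox{ and }\ \|\xi\|^2\le2M^2\gamma(e)\qquad\hbox{imply}\qquad\xi\in B_{T(e)} .
\end{equation}
At the start (\ref{eq:inv}) holds, and $\Phi\ge n$ because $\dim N_T\ge n-|T|$. Since always $\Phi\le2m+n$, it will follow that there are at most $2m+1$ passes. Each pass makes at most $\ell+2$ escapes, and the operation count then follows from Theorem \ref{th:key}.

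Consider a pass that starts at $e_0$ with (\ref{eq:inv}) in force and does not end at $\nu$. Let $e_1$ and $e_2$ be the values of $e$ after (\ref{eq:a1}) and (\ref{eq:a2}), and let $d=\Pi_S(p-e_0)$ be the direction used in (\ref{eq:a1}).

We first locate the auxiliary points. We have $\|w\|^2\le\|\nu-e_0\|^2\le2\gamma(e_0)$, so $Mw\in B_T$ by (\ref{eq:inv}). By (\ref{eq:sandwich}), $\nu-e_0\in(M-1)B_T$. Hence $v=\nu-e_0-w\in MB_T$, and so $y'\in Q_T$. Moreover
$$e_0+M(x-e_0)=\nu+(M-1)w\in Q_T .$$
As $8n\le M$, Theorem \ref{th:key}(b) and (\ref{eq:between}) show that $e_0+d$ and $y$ lie in $Q_T$.

It follows that either $e_1=e_0+d$ and $T(e_1)\supset T$, or else $T(e_1)\supsetneq T$ by Lemma \ref{le:trap}(ii). By Lemma \ref{le:trap}(i), no row ceases to be trapped during (\ref{eq:a2}), and
\begin{equation}\label{eq:shrink}
20M^4\gamma(e_2)\le\gamma(e_1)\le\gamma(e_0).
\end{equation}
If (\ref{eq:a3}) is executed, the trapped set grows strictly by Lemma \ref{le:trap}(iii).

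Suppose the pass traps $k\ge1$ new rows. Then (\ref{eq:a4}) lowers $\dim L$ by at most $k$, so $\Phi$ increases. The new rows vanish on the new $L$ and $\gamma$ has not increased, so (\ref{eq:inv}) is preserved.

Suppose the pass traps no new row. Then $e_1=e_0+d$, line (\ref{eq:a3}) is not executed, and the pass ends at $e_2$. In particular $-\gamma(y)$ and $-\gamma(y')$ are less than $M\gamma(e_2)$. Now $x-\nu=-(M-1)v/M$ and $y'-\nu=v/M$, so the linear terms of (\ref{eq:gap}) cancel in
$$\gamma(x)+(M-1)\gamma(y')=\frac{M-1}{2M}\|v\|^2\le\tfrac12\|v\|^2 .$$
Together with Theorem \ref{th:key}(b) this gives
\begin{align*}
\gamma(e_1)\le4\gamma(x)-3\gamma(y)&\le2\|v\|^2-4(M-1)\gamma(y')-3\gamma(y)\\
&\le2\|v\|^2+4M^2\gamma(e_2).
\end{align*}
Comparing with (\ref{eq:shrink}) we find
\begin{equation}\label{eq:long}
0<8M^4\gamma(e_2)\le\|v\|^2 .
\end{equation}
Thus $v\ne0$, and (\ref{eq:a4}) raises $\dim L$ and $\Phi$ by one.

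It remains to check (\ref{eq:inv}) for $L+\R v$ at $e_2$. Let $\xi=\xi_1+\xi_2$ with $\xi_1\in L$, $\xi_2\in\R v$ and $\|\xi\|^2\le2M^2\gamma(e_2)$. The summands are orthogonal, so $\|2\xi_j\|^2\le8M^2\gamma(e_2)$ for $j=1,2$. By (\ref{eq:shrink}) this is at most $2M^2\gamma(e_0)$, so $2\xi_1\in B_T$. By (\ref{eq:long}) it is also at most $\|v/M\|^2$, and $v/M\in B_T$, so $2\xi_2\in B_T$. By convexity $\xi\in B_T$.
\end{proof}

\noindent\textit{Remark 1.} Like the theorem of \cite{na}, Theorem \ref{th:main} bounds the length of a path to a known target. It is not a strongly polynomial algorithm for finding $\nu$, and we make no claim about the bit size of its iterates.
\medskip

We turn to rules that do not use $\nu$. The next algorithm has the structure of \cite[Algorithm 1.1]{st}, except that an ascent may use any rows.

\begin{algorithm}\label{al:rule}
Let $e\in\PP$ be arbitrary.
\end{algorithm}
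\vskip -15pt
\begin{align}
&\hbox{repeat }\{\notag\\
&\qquad\hbox{while }e\hbox{ is not stationary, set }e\leftarrow\ESC(\St(e),e).\label{eq:b1}\\
&\qquad\hbox{choose }S.\hbox{ if }\ESC(S,e)=e\hbox{ stop, else set }e\leftarrow\ESC(S,e).\label{eq:b2}\\
&\}\notag
\end{align}

The {\it greedy rule} enumerates the sets of fewer than $n$ rows and chooses one for which $\ESC(S,e)$ is nearest to $p$. For rational data the following {\it linear programming rule} avoids the enumeration. Every stationary point, $\nu$ included, is the projection of $p$ onto the solution set of a subsystem of $Ax=b$. By the standard size estimates \cite{sc}, there is thus an explicit integer $h$, polynomial in the input size, such that the distance between distinct stationary points lies in $[2^{-h},2^h]$. For each integer $k$ with $|k|\le h$, find an optimal vertex $u_k$ of
$$\max\{(p-e)\cdot u\mid e+u\in\PP,\ \|u\|_\infty\le2^k\}.$$
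Let $z$ be the nearest to $p$ of the points $e+u_k/(8n)$. Choose $S=\GAIN(e,z)$ if $f(z)<f(e)$, and $S=\St(e)$ otherwise.

The geometric convergence proved below is the quadratic counterpart of that of greedy circuit steps \cite{dks}. The counting argument is a form of a lemma of Goemans, for which see \cite{ra}.

\begin{theorem}\label{th:rule}
With either rule, Algorithm \ref{al:rule} stops at $\nu$. Each ascent (\ref{eq:b2}) multiplies $\gamma(e)$ by at most $1-1/\lambda$, where $\lambda=M$ for the greedy rule and $\lambda=M^2$ for the linear programming rule. If $A$ has integer entries of absolute value at most $U$, where $U\ge1$, then the total number of escapes is
$$O\bigl(\lambda\,m^2n^3\log^2(mnU)\bigr),$$
independently of $b$, $p$ and the starting point. With the linear programming rule and rational input, the algorithm runs in polynomial time.
\end{theorem}
\begin{proof}
Let $e\ne\nu$ be stationary. Every nonzero subspace $N_S$ is defined by fewer than $n$ rows, so the rate for the greedy rule follows from (\ref{eq:share}) with $z=\nu$. For the other rule take $k$ with $\|\nu-e\|\le2^k\le2\|\nu-e\|$. Then $(p-e)\cdot u_k\ge(p-e)\cdot(\nu-e)\ge\gamma(e)$ and $\|u_k\|^2\le4n\|\nu-e\|^2\le8n\gamma(e)$. Hence
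$$f(e)-f(z)\ge\frac{\gamma(e)}{8n}-\frac{8n\gamma(e)}{2(8n)^2}=\frac{\gamma(e)}M,$$
and (\ref{eq:share}) gives the rate. So the algorithm stops only at $\nu$, and it does stop because there are finitely many stationary points. An escape in (\ref{eq:b1}) either ends at a stationary point or lowers $\dim N_{\St(e)}$, so each execution of that line makes at most $n$ escapes.

Let $A$ be integral, and put $H=(nU^2)^n$ and $r=Ap-b$. For a stationary point $e$ let $I$ be a maximal independent subset of $\St(e)$, and let $G=A_IA_I^*$ and $D=\det G$. Then $2f(e)=r_I^*G^{-1}r_I$. By Hadamard's inequality $1\le D\le H$, and the diagonal entries of the positive definite integer matrix $DG^{-1}$ are at most $H$. All of its entries are therefore at most $H$ in absolute value. Consequently
$$2D\gamma(e)=\omega\cdot\kappa(e),$$
where $\omega\in\R^{m^2+1}$ is the fixed vector with entries $r_ir_j$ and $-2f(\nu)$, and $\kappa(e)$ is an integer vector with $\|\kappa(e)\|_\infty\le H$.

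Among the points at which ascents are made, select the first and every $J$th one after it, where $J=\lceil\lambda\ln(2H)\rceil$. Suppose $N$ points are selected. From one to the next $\gamma$ is divided by at least $2H$, so the positive number $\omega\cdot\kappa(e)$ is at least halved. The $2^N$ subset sums of the selected vectors $\kappa(e)$ are then distinct, which forces $2^N\le(2NH+1)^{m^2+1}$. Hence $N=O(m^2\log(mH))$. There are at most $NJ$ ascents, and the bound on escapes follows.

Finally, for rational input we may scale the rows to make $A$ integral, and the linear programs are solvable in polynomial time \cite{sc}. Stationary points have polynomial size, so we need only control the numbers arising between two of them. Suppose a sequence of moves starts at $x_0$ and aims at the projections of a fixed point $x_1$ onto nested affine spaces. Then each iterate is the projection of $(1-\tau)x_0+\tau x_1$ onto one of these spaces, where $\tau$ equals $1$ or is determined by the equation of one blocking row. Such iterates have size polynomial in that of $x_0$, $x_1$ and the equations. This covers (\ref{eq:b1}) and the first part of Lemma \ref{le:u}. The remaining points in Lemmas \ref{le:u} and \ref{le:split} have the form $\Pi_Z(q-\theta c)$, with $\theta$ zero or determined by one linear equation, and they too have polynomial size.
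\end{proof}

\noindent\textit{Remark 2.} In \cite[Algorithm 1.1]{st} an ascent is attempted only when the tight rows have rank greater than one. This can cause a stop at the wrong point. Take $p=0$ and the triangle with vertices $(-1,1)$, $(1,1)$, $(1,2)$. From $(-1,1)$ there is an escape along the upper edge to the stationary point $(-3/5,6/5)$, where the rank is one, although $\nu=(0,1)$. The remedy is to allow $S=\emptyset$, that is, an ascent from a facet into $\PP$ itself. We understand Stromberg's algorithm to include this correction.
\medskip

For facial escapes we obtain only the following weaker bound. Its proof is a direct adaptation of the diameter argument of Kalai and Kleitman \cite{kk}, in the monotone form due to Kalai \cite{ka}.

\begin{theorem}\label{th:quasi}
For every $\PP$, $p$ and starting point, there is a codimension-$1$ enumeration scheme with which Stromberg's algorithm reaches $\nu$ in at most $4m(n+1)^{1+\log_2m}$ escapes.
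\end{theorem}
\begin{proof}
Let $K$ be the smallest face containing the current point $e$. Call a sequence of escapes a {\it run} if it moves along $K$ when $e$ is not stationary, and along a face $F\supset K$ of dimension $\dim K+1$ otherwise. A run can be continued from any stationary $e\ne\nu$ (compare \cite[Theorem 1.3]{st}). Indeed, the tangent cone at $e$ is the orthogonal sum of the direction space of $K$ and a pointed cone whose extreme rays correspond to these faces $F$. Since $(p-e)\cdot(\nu-e)>0$, one of the rays makes an acute angle with $p-e$, and it gives an escape. A run ascends from each face at most once, so it is produced by the scheme that lists its choices first.

Let $\Lambda(n,h)$ be the supremum of the length of a shortest run to the nearest point, over all problems with fewer than $2^h$ inequalities in an affine space of dimension at most $n$. Then $\Lambda(0,h)=0$ and $\Lambda(n,0)\le1$. Given such a problem, discard the rows that are constant on the affine space, and suppose $m\ge1$ rows remain. Let $\phi_i$ be the minimum of $f$ on the face where row $i$ is tight, with $\phi_i=\infty$ if that face is empty. Number the rows so that $\phi_1\le\dots\le\phi_m$, and put $k=\lceil m/2\rceil$.

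Delete rows $1,\dots,k$ and follow a shortest run for the larger polyhedron, cutting it off at the first point where a deleted row is tight. Before that point the two polyhedra agree locally, so this is a run for $\PP$. In at most $\Lambda(n,h-1)$ escapes it reaches either $\nu$ or the face of a row $i\le k$. In the second case, at most $\Lambda(n-1,h)$ escapes within that face bring $f$ down to $\phi_i$. Unless we are at $\nu$, one more escape gives $f<\phi_k$.

Now delete rows $k,\dots,m$ instead, and again follow a shortest run. No deleted row becomes tight, since the first point where one did would be a point of its face with $f<\phi_k$. So this is a run for $\PP$ ending at $\nu$, and
$$\Lambda(n,h)\le2\Lambda(n,h-1)+\Lambda(n-1,h)+1 .$$
By induction $\Lambda(n,h)+1\le2^{h+1}\binom{n+h}h\le2^{h+1}(n+1)^h$. Take $h=\lfloor\log_2m\rfloor+1$.
\end{proof}

\section{Examples}

We first restate the bounds for least squares problems, and then give a polygon on which every sequence of escapes is long. No machine computation is involved.

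\subsection{Constrained Least Squares}

Consider the minimization of $\|Wx-g\|$ subject to $Ax\le b$, where $W$ has full column rank. As in \cite{st}, the substitution $y=K^*x$ with $W^*W=KK^*$ turns this into a nearest point problem with the same number of constraints. In the original variables, $\ESC(S,e)$ solves the least squares problem subject to $a_i\cdot x=a_i\cdot e$ for $i\in S$, and moves toward that solution as far as the constraints allow. The same description applies to any strictly convex quadratic objective. By Theorem \ref{th:main}, $O(mn\log n)$ such steps reach the exact minimizer, however badly the objective is conditioned.

When the constraints are bounds on the variables we have $m\le2n$. A step then freezes some variables, solves for the others, and makes a ratio test. This is the step of the Lawson--Hanson method, except that a variable may be frozen away from its bounds. With that change $O(n^2\log n)$ steps always suffice, whereas the Lawson--Hanson method can require exponentially many \cite{dm}.

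\subsection{A Slow Polygon}

Polygons whose circuit walks have length linear in the number of edges are given in \cite{bdf,bns}. A similar zigzag works for escapes. It shows that Theorem \ref{th:main} is sharp up to a constant factor in each fixed dimension.

\begin{theorem}\label{th:low}
For all $n\ge2$ and $N\ge1$ there are a polyhedron in $\R^n$ with $m=2N$ facets, a point $p$ and a starting point from which at least $N$ escapes are needed to reach $\nu$.
\end{theorem}
\begin{proof}
It suffices to treat $n=2$ and take the product with $\R^{n-2}$. Put $\xi_0=0$ and $\xi_l=(4N)^{(N+1)l}$ for $1\le l\le N$. Let $\varphi$ be the even convex function with $\varphi(0)=0$ that has slope $l$ on $[\xi_{l-1},\xi_l]$ and slope $N$ beyond $\xi_N$. Let $\PP$ be its epigraph and $p=(0,-3N\xi_N)$, so that $\nu=(0,0)$. Start at $(\xi_N,\varphi(\xi_N))$.

We claim that after $i\le N-1$ escapes the current point is $e=(x,\varphi(x))$, where
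$$(4N)^{-i}\xi_l\le|x|\le\xi_l\qquad\hbox{for some }l\ge N-i .$$
Such a point is not $\nu$, so the claim proves the theorem. It holds for $i=0$. Assume it for some $i\le N-2$, and by symmetry let $x>0$. Then $x\ge2N\xi_{l-1}$, and $\varphi$ has slope $l$ just to the left of $x$.

The direction $p-e$ has slope greater than $N$ and leaves $\PP$ at once. So an escape follows a line of slope $\pm j$ with $1\le j\le N$. This line meets the vertical axis at a height $\eta\le2N\xi_N$. The projection of $p$ onto it has height $(\eta-3N\xi_Nj^2)/(1+j^2)<0$. The escape therefore moves downward until it is stopped by the boundary. A downward move is possible only to the left and with slope $j\le l$.

If $j=l$ the escape ends above $\xi_{l-1}$, and the claim holds with $l-1$. If $j<l$ then
$$\eta=\varphi(x)-jx\ge l(x-\xi_{l-1})-(l-1)x\ge x/2 .$$
The escape crosses the vertical axis and ends at $(-x',\varphi(x'))$, where $\varphi(x')+jx'=\eta$. Hence $x'\ge\eta/(2N)\ge x/(4N)$. Also $x'<x$, because the height has decreased. So the claim holds with the same $l$.
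\end{proof}

\begin{thebibliography}{99}

\bibitem{adlnv} Allamigeon, X., Dadush, D., Loho, G., Natura, B., V\'egh, L.A.: Interior point methods are not worse than simplex. Proc. 63rd IEEE FOCS (2022)

\bibitem{ak} Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. System Sci. 74 (2008)

\bibitem{bt} Ben-Tal, A., Teboulle, M.: A geometric property of the least squares solution of linear equations. Linear Algebra Appl. 139 (1990)

\bibitem{bns} Black, A.E., N\"obel, C., Steiner, R.: Short circuit walks in fixed dimension. arXiv:2510.01916 (2025)

\bibitem{bdf} Borgwardt, S., De Loera, J.A., Finhold, E.: Edges vs circuits: a hierarchy of diameters in polyhedra. arXiv:1409.7638 (2014)

\bibitem{cw} Chen, Y., Wiebe, A.: Non-realizability of 4091 topological prismatoids. arXiv:2611.38348 (2026)

\bibitem{dknv} Dadush, D., Koh, Z.K., Natura, B., V\'egh, L.A.: On circuit diameter bounds via circuit imbalances. Math. Program. 206 (2024)

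\bibitem{dhr} De Loera, J.A., Haddock, J., Rademacher, L.: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. arXiv:1710.02608 (2017)

\bibitem{dks} De Loera, J.A., Kafer, S., Sanit\`a, L.: Pivot rules for circuit-augmentation algorithms in linear optimization. SIAM J. Optim. 32 (2022)

\bibitem{dm} Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)

\bibitem{fkv} Fujishige, S., Kitahara, T., V\'egh, L.A.: An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560 (2022)

\bibitem{ga} G\"artner, B.: A subexponential algorithm for abstract optimization problems. SIAM J. Comput. 24 (1995)

\bibitem{ka} Kalai, G.: Upper bounds for the diameter and height of graphs of convex polyhedra. Discrete Comput. Geom. 8 (1992)

\bibitem{kk} Kalai, G., Kleitman, D.J.: A quasi-polynomial bound for the diameter of graphs of polyhedra. Bull. Amer. Math. Soc. 26 (1992)

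\bibitem{ktk} Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20 (1980)

\bibitem{na} Natura, B.: Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958 (2026)

\bibitem{ra} Radzik, T.: Fractional combinatorial optimization. In: Handbook of Combinatorial Optimization. Kluwer (1998)

\bibitem{sc} Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)

\bibitem{st} Stromberg, M.: A class of algorithms for quadratic minimization. arXiv preprint (February 2023)

\end{thebibliography}

\end{document}
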